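\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Analysis of Decentralized Stochastic Prox-Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns decentralized minimization of a non-convex expected cost with a convex regularizer and convex functional constraints. Sharma, Idrees, Arora, and Rajawat showed that their prox-linear method D-SMPL reaches an $\epsilon$-KKT point with $\bigO(\nu\bar\sigma/(n\epsilon^{3/2}))$ oracle calls per agent, where $n$ is the number of agents, $\bar\sigma^2$ the gradient variance, and $\nu$ the inverse mixing gap. We give a short, self-contained proof for the same algorithm and parameters, with the KKT criterion as corrected in their revision. One inequality yields both descent and near-stationarity, and one triangle inequality controls both consensus and gradient tracking. The resulting error bound has three terms instead of ten and needs no computer algebra. The proof also covers the successive convex approximation variant D-SCAMPL, with a factor $\kappa_s^{3/2}$ in the surrogate condition number in place of the original $\kappa_s^3$.
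\end{abstract}

\section{Introduction}
A network of $n$ agents is to solve
\begin{equation}\label{P}
\min_{x\in\R^d}\ f(x)+h(x)\quad\text{s.t.}\quad g_k(x)\le0,\quad 1\le k\le m,
\qquad\text{where } f:=\frac1n\sum_{i=1}^n f_i. \tag{$\mathcal P$}
\end{equation}
The cost $f_i(x)=\E f_i(x,\xi_i)$ is smooth, need not be convex, and is seen only by agent $i$, through stochastic gradients. The function $h:\R^d\to\R$ is convex, and the $g_k$ are convex and smooth. Agents exchange messages only with their neighbors. The cost of a method is the number of stochastic first-order (SFO) oracle calls made by each agent.

Under mean-square smoothness, $\bigO(\epsilon^{-3/2})$ calls suffice for GT-HSGD \cite{hsgd} on smooth problems, and for DEEPSTORM \cite{deepstorm} and D-MSSCA \cite{mssca} on composite ones. When applied to \eqref{P}, the last two keep the nonlinear constraints in every subproblem. Sharma, Idrees, Arora, and Rajawat \cite{src} instead linearize the constraints inside an exact penalty. Their main result \cite[Thm.~1]{src} is that the resulting method, D-SMPL, retains this complexity. They extend it to a successive convex approximation (SCA) variant, D-SCAMPL \cite[Thm.~2]{src}.

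Their proof, modeled on \cite{hsgd}, works with five error sequences. Four are bounded in terms of the fifth, the step length, and the bounds are inserted into a descent inequality at the network average. A separate lemma shows that a short step implies a nearby point that is almost stationary. The bounds are then inserted a second time, with the help of a symbolic toolbox. The revision \cite{rev} treats the two algorithms together, starting from the same five sequences. We know of no other proof. Statement numbers and comparisons of bounds below refer to \cite{src}.

The present proof is shorter for three reasons; see also Table~\ref{tab}.
\begin{itemize}
\item We evaluate the \emph{global} penalized objective at each \emph{local} iterate and compare the agent's step with the exact proximal point. The stationarity residual then appears in the descent inequality itself. The whole second stage, from step length to stationarity, disappears.
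\item We measure entire trajectories in one unsquared norm. The consensus and tracking updates are the same linear recursion, so one triangle inequality handles both, with no cross terms to estimate.
\item The momentum errors of different agents are orthogonal, so one variance recursion suffices. All errors are collected in a single gradient error, which is absorbed once.
\end{itemize}

\begin{table}[h]
\centering
\caption{The two proofs compared.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Proof in \cite{src}} & \textbf{This paper}\\ \hline
Descent and near-stationarity & separate arguments & one inequality (Lemma~\ref{step})\\ \hline
Consensus and tracking & two squared recursions with cross terms & one triangle inequality (Lemma~\ref{mix})\\ \hline
Momentum error & two recursions, adapted from \cite{hsgd} & one recursion (Lemma~\ref{err})\\ \hline
Final rate & ten terms, by computer algebra & three terms, by hand\\ \hline
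Feasibility & cites the error bound of \cite{mang} & proved directly (Lemma~\ref{kkt})\\ \hline
\end{tabular}
\end{table}

The individual tools are known. Using the proximal point to measure stationarity and to test a model-based step comes from Drusvyatskiy and Paquette \cite{dp} and Davis and Drusvyatskiy \cite{dd}; a point of this kind also appears in \cite[Lemma~4]{src}. Chen, Garcia, and Shahrampour \cite[Lemma~II.1]{cgs} use Jensen's inequality for weakly convex functions over networks. Bounding norms of whole sequences is the small-gain approach to gradient tracking \cite{xu,nos}. The variance recursion is that of Cutkosky and Orabona \cite{storm}, and independence across agents is exploited in \cite{hsgd}. Deducing feasibility from the strong Slater condition is the idea of \cite{src}. We reprove the error bound behind it \cite{mang} by Robinson's convex-combination argument \cite{rob}. Our contribution is the arrangement of these tools. The proofs rely only on textbook facts.

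\subsection{Notations and Organization}
Local vectors $a_1,\dots,a_n\in\R^d$ are stacked into $a\in\R^{nd}$, and their mean is $\bar a$. Matrices of size $n\times n$ act blockwise on stacked vectors. We write $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $a_\perp=a-Ja$. The symbol $\norm\cdot$ is the Euclidean or spectral norm, and $\X$ is the feasible set of \eqref{P}. For a random sequence $(a^t)$ of stacked vectors, let
\[
\tn a:=\Big(\frac1{nT}\sum_{t=1}^T\E\norm{a^t}^2\Big)^{1/2},\qquad \Delta a^t:=a^{t+1}-a^t .
\]
Being an $L^2$ norm, $\tn\cdot$ obeys the triangle inequality.

Section~\ref{sec:ex} explains the choice of stationarity criterion. Section~\ref{sec:alg} recalls the algorithms and hypotheses, Section~\ref{sec:ana} proves the theorem, and Section~\ref{sec:con} concludes.

\section{Motivating Example}\label{sec:ex}
Take $n=2$, $d=1$, $h=0$, $f_1(x)=x$, $f_2(x)=-x$, and $g_1(x)=x-1$, with additive Gaussian gradient noise. The assumptions of \cite{src} hold, and every feasible point is optimal. However, the local residual $|f_1'(x)+\hat\lambda g_1'(x)|=1+\hat\lambda$ is at least $1$ for every $x$ and every multiplier $\hat\lambda\ge0$. The criterion printed in \cite{src} averages the squares of these local residuals, so no method can meet it for $\epsilon<1/2$.

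Stationarity must therefore be measured with $\nabla f$ rather than $\nabla f_i$. This is the gradient actually estimated in the proof of \cite[Lemma~5]{src}, and the revision \cite{rev} corrects the definition accordingly. We prove the theorem in that form. The example also suggests the proof: each agent should be viewed as running a centralized method on the global problem, with an inexact gradient.

\section{Algorithms and Assumptions}\label{sec:alg}
\subsection{Updates via Partial Linearization}
Fix a penalty parameter $\gamma>0$ and put
\[
P(u)=\max_k[g_k(u)]_+,\qquad P_x(u)=\max_k[g_k(x)+\ip{\nabla g_k(x)}{u-x}]_+,\qquad F=f+h+\gamma P,
\]
so that $\partial F=\nabla f+\partial h+\gamma\,\partial P$. All agents start at a point $x_i^1=x_0$, and $y_i^1=z_i^1$ is the mean of $b_0$ stochastic gradients of $f_i$ at $x_0$. For $t=1,\dots,T$, with a mixing matrix $W$,
\begin{align}
\check x_i^t&=\arg\min_u\ \ip{y_i^t}{u}+h(u)+\gamma P_{x_i^t}(u)+D_i^t(u),\label{sub}\\
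x^{t+1}&=W(x^t+\delta^t),\qquad \delta^t:=\alpha(\check x^t-x^t),\label{xup}\\
z_i^{t+1}&=\nabla f_i(x_i^{t+1},\xi_i^{t+1})+(1-\beta)\big(z_i^t-\nabla f_i(x_i^t,\xi_i^{t+1})\big),\label{zup}\\
y^{t+1}&=W(y^t+\Delta z^t).\label{yup}
\end{align}
The output is $x^\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the samples. D-SMPL is the case $\alpha=1$ and $D_i^t(u)=\frac1{2\eta}\norm{u-x_i^t}^2$.

\subsection{Updates via Successive Convex Approximation}
D-SCAMPL allows $\alpha\in(0,1]$ and uses a surrogate $\hat f=\hat f_i(\cdot,x_i^t,\xi_i^t)$ with $\nabla\hat f(x_i^t)=\nabla f_i(x_i^t,\xi_i^t)$. By \eqref{zup}, the linear corrections added to $\hat f$ in \cite{src} sum to $\ip{y_i^t-\nabla\hat f(x_i^t)}{u-x_i^t}$. Its subproblem is therefore \eqref{sub} with
\[
D_i^t(u)=\hat f(u)-\hat f(x_i^t)-\ip{\nabla\hat f(x_i^t)}{u-x_i^t}.
\]

\subsection{Assumptions}
\begin{itemize}
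\item[\textbf{A1}] (Strong Slater condition.) $\X\ne\emptyset$, and there is $\varrho>0$ such that every $p$ with $\max_kg_k(p)=0$ admits a strictly feasible $\breve x$ with $\varrho\norm{\breve x-p}\le-\max_kg_k(\breve x)$.
\item[\textbf{A2}] All samples are independent. For each $x$, the gradient $\nabla f_i(x,\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_i^2$. We set $\bar\sigma^2=\frac1n\sum_i\sigma_i^2>0$.
\item[\textbf{A3}] $\E\norm{\nabla f_i(x,\xi_i)-\nabla f_i(u,\xi_i)}^2\le L^2\norm{x-u}^2$ for all $x,u$, and each $g_k$ is $L$-smooth.
\item[\textbf{A4}] $F(x_0)-\inf F\le B_\gamma$ and $\sum_i\norm{\nabla f_i(x_0)}^2\le B_g$. The point $x_0$ may be infeasible.
\item[\textbf{A5}] $W$ is doubly stochastic and $\lambda:=\norm{W-J}<1$. We set $\nu=(1-\lambda^2)^{-1}$.
\item[\textbf{A6}] $f+h$ is $L_F$-Lipschitz, and $\omega:=\gamma\varrho-L_F>0$.
\item[\textbf{A7}] $D_i^t$ depends only on the samples up to time $t$, vanishes with its gradient at $x_i^t$, and is $\mu$-strongly convex and $L_s$-smooth with $L_s\ge L$. We set $\eta=\alpha/\mu$ and $\kappa_s=L_s/\mu$.
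\end{itemize}
The parameters are required to satisfy
\begin{equation}\label{S}
\beta=\frac{576\nu^2L^2\eta^2}{n}\le1,\qquad 8(1+\gamma)L\eta\le1,\qquad 120\lambda\nu^2L\eta\le1 .
\end{equation}
For D-SMPL, A7 is then automatic, with $\mu=L_s=1/\eta$ and $\kappa_s=1$. By A2 and A3, each $f_i$ is $L$-smooth, so $F+\frac L2\norm{\cdot-a}^2$ is convex for every $a\in\R^d$.

Nothing here goes beyond what \cite{src} uses. Independence, unbiasedness, and the lower bound on $F$ are used in its proofs and stated explicitly in \cite{rev}. The condition $\omega>0$ is imposed in the proof of \cite[Thm.~1]{src}. We check after Theorem~\ref{main} that its step-size conditions imply \eqref{S}. From now on, A1--A7 and \eqref{S} are in force.

\subsection{Approximate Optimality}
Define the KKT residual
\[
K(x)=\min\Big\{\big\|\nabla f(x)+w+\textstyle\sum_k\hat\lambda_k\nabla g_k(x)\big\|:\ w\in\partial h(x),\ \hat\lambda_k\ge0,\ \hat\lambda_kg_k(x)=0\Big\}.
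\]
As in \cite{rev}, random points $x_1,\dots,x_n$ are \emph{$\epsilon$-KKT} if there are random points $\hat x_i$ for which each of
\begin{equation}\label{crit}
\frac1n\sum_i\E\norm{x_i-\bar x}^2,\qquad
\frac1n\sum_i\E\norm{\hat x_i-x_i}^2,\qquad
\frac1n\sum_i\E K(\hat x_i)^2,\qquad
\frac1n\sum_i\mathbb P[\hat x_i\notin\X]
\end{equation}
is at most $\epsilon$. The next lemma, proved in Appendix~\ref{app:kkt}, controls the last two quantities by a subgradient of $F$.

\begin{lemma}\label{kkt}
If $v\in\partial F(x)$, then $K(x)\le\max\{1,L_F/\omega\}\norm v$. If moreover $x\notin\X$, then $\norm v\ge\omega$.
\end{lemma}

\section{Analysis of D-SMPL and D-SCAMPL}\label{sec:ana}
Define the proximal point, its residual, and the gradient error by
\begin{equation}\label{defs}
\hat x_i^t=\arg\min_u\Big\{F(u)+\tfrac{L+L_s}2\norm{u-x_i^t}^2\Big\},\qquad
v_i^t=(L+L_s)(x_i^t-\hat x_i^t),\qquad
e_i^t=y_i^t-\nabla f(x_i^t).
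\end{equation}
The function minimized in \eqref{defs} is $L_s$-strongly convex, and optimality gives $v_i^t\in\partial F(\hat x_i^t)$. We bound $v$ and $\delta$ in terms of $e$, and then $e$ in terms of $\delta$. All iterates are square-integrable (Appendix~\ref{app:int}).

\begin{lemma}[One step]\label{step}
For every $i$ and $t$, with these indices omitted,
\[
\frac{\norm v^2}{4\kappa_s}+\frac{7\norm\delta^2}{8\eta^2}\le\frac2\eta\big(F(x)-F(x+\delta)\big)+\norm e^2 .
\]
\end{lemma}
\begin{IEEEproof}
The model $F_x(u)=f(x)+\ip{\nabla f(x)}{u-x}+h(u)+\gamma P_x(u)$ is convex. Since $f$ is $L$-smooth and the $g_k$ are convex and $L$-smooth,
\begin{equation}\label{model}
-\tfrac L2\norm{u-x}^2\le F(u)-F_x(u)\le\tfrac{(1+\gamma)L}2\norm{u-x}^2\le\tfrac1{16\eta}\norm{u-x}^2 .
\end{equation}
The point $\check x$ minimizes the $\mu$-strongly convex function $F_x+\ip e\cdot+D$, and $\frac\mu2\norm{u-x}^2\le D(u)\le\frac{L_s}2\norm{u-x}^2$. Comparing $\check x$ with $\hat x$ gives
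\begin{align*}
F_x(\check x)+\tfrac\mu2\norm{\check x-x}^2
&\le F_x(\hat x)+\tfrac{L_s}2\norm{\hat x-x}^2+\ip e{\hat x-\check x}-\tfrac\mu2\norm{\hat x-\check x}^2\\
&\le F(\hat x)+\tfrac{L+L_s}2\norm{\hat x-x}^2+\tfrac1{2\mu}\norm e^2\\
&\le F(x)-\tfrac{L_s}2\norm{\hat x-x}^2+\tfrac1{2\mu}\norm e^2 .
\end{align*}
The second line uses \eqref{model} and Young's inequality. The third uses strong convexity in \eqref{defs}. Now \eqref{model}, convexity of $F_x$, and $\alpha=\eta\mu$ give
\[
F(x+\delta)-F(x)\le\alpha\big(F_x(\check x)-F(x)\big)+\frac{\norm\delta^2}{16\eta}
\le\frac\eta2\Big(\norm e^2-\mu L_s\norm{\hat x-x}^2-\frac{7\norm\delta^2}{8\eta^2}\Big).
\]
The claim follows because $\norm v\le2L_s\norm{\hat x-x}$.
\end{IEEEproof}

The updates \eqref{xup} and \eqref{yup} have the same form, and one estimate serves both.

\begin{lemma}[Mixing]\label{mix}
If $a^{t+1}=W(a^t+b^t)$ for all $t$, then
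$\tn{a_\perp}\le\big(\frac{\nu}{nT}\E\norm{a_\perp^1}^2\big)^{1/2}+2\lambda\nu\tn b$.
\end{lemma}
\begin{IEEEproof}
Since $WJ=JW=J$, we have $a_\perp^{t+1}=(W-J)(a_\perp^t+b^t)$, and so
\[
a_\perp^t=(W-J)^{t-1}a_\perp^1+\sum_{j=1}^{t-1}(W-J)^jb^{t-j}.
\]
Apply the triangle inequality for $\tn\cdot$. For the first term, use $\sum_{t\ge1}\lambda^{2(t-1)}=\nu$. The $j$-th summand, viewed as a sequence in $t$ that is zero for $t\le j$, has norm at most $\lambda^j\tn b$. Finally, $\sum_{j\ge1}\lambda^j=\lambda(1+\lambda)\nu\le2\lambda\nu$.
\end{IEEEproof}

We have $x_\perp^1=0$, $\Delta x^t=(W-I)x_\perp^t+W\delta^t$, $\norm W\le1$, and $\nu(1-\lambda)\ge\frac12$. Hence
\begin{equation}\label{cons}
\tn{x_\perp}\le2\lambda\nu\tn\delta,\qquad \tn{\Delta x}\le(4\lambda\nu+1)\tn\delta\le4\nu\tn\delta .
\end{equation}

\begin{lemma}[Gradient error]\label{err}
We have $\tn e\le\frac1{3\eta}\tn\delta+3\sqrt N$, where
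\[
N=\frac{\beta\bar\sigma^2}n+\frac{\bar\sigma^2}{n\beta b_0T}+N_0,\qquad
N_0=\frac{\nu B_g}{nT}+\frac{\nu\bar\sigma^2}{b_0T}.
\]
\end{lemma}
\begin{IEEEproof}
Let $r_i^t=z_i^t-\nabla f_i(x_i^t)$, so that $\E\norm{r^1}^2\le n\bar\sigma^2/b_0$, and let
\[
q_i^t=\big[\nabla f_i(x_i^{t+1},\xi_i^{t+1})-\nabla f_i(x_i^t,\xi_i^{t+1})\big]
+\beta\big[\nabla f_i(x_i^t,\xi_i^{t+1})-\nabla f_i(x_i^t)\big].
\]
Let $\E_t$ denote expectation given the samples up to time $t$; these determine $x^{t+1}$. Then \eqref{zup} gives
\begin{equation}\label{rec}
\Delta z^t=q^t-\beta r^t,\qquad r^{t+1}=(1-\beta)r^t+(q^t-\E_tq^t).
\end{equation}
By A2, A3, and \eqref{cons}, $\tn q\le4\nu L\tn\delta+\beta\bar\sigma$. Put
\[
M=4\nu L\tn\delta+\beta\bar\sigma+\bar\sigma/\sqrt{b_0T}.
\]
The vectors $r_i^1$ and $q_i^t-\E_tq_i^t$, over all $i$ and $t$, are pairwise orthogonal in $L^2$: they are martingale differences in $t$ and conditionally independent across $i$. Two facts follow from \eqref{rec}. First, $r_1^t,\dots,r_n^t$ are orthogonal, so $\E\norm{\bar r^t}^2=\E\norm{r^t}^2/n^2$. Second, $\E\norm{r^{t+1}}^2\le(1-\beta)\E\norm{r^t}^2+\E\norm{q^t}^2$, which sums to $\beta\tn r^2\le\bar\sigma^2/(b_0T)+\tn q^2\le M^2$. Therefore
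\[
\tn{Jr}=\tn r/\sqrt n\le M/\sqrt{n\beta},\qquad \tn{\Delta z}\le\tn q+\beta\tn r\le2M .
\]

Averaging \eqref{yup} over the agents shows that $\bar y^t=\bar z^t$, and so
\[
e_i^t=(y_i^t-\bar y^t)+\bar r^t+\frac1n\sum_j\big(\nabla f_j(x_j^t)-\nabla f_j(x_i^t)\big).
\]
We bound the three terms in $\tn\cdot$. The first is at most $\sqrt{N_0}+4\lambda\nu M$, by Lemma~\ref{mix} and $\E\norm{y^1}^2\le B_g+n\bar\sigma^2/b_0$. The second is $\tn{Jr}$. The third is at most $\sqrt2L\tn{x_\perp}\le\lambda\nu M$, by smoothness, the identity $\frac1n\sum_{i,j}\norm{x_i-x_j}^2=2\norm{x_\perp}^2$, and \eqref{cons}. By \eqref{S}, $\sqrt{n\beta}=24\nu L\eta$ and $5\lambda\nu\le1/\sqrt{n\beta}$. Thus
\[
\tn e\le\sqrt{N_0}+\frac{2M}{\sqrt{n\beta}}
=\frac{\tn\delta}{3\eta}+2\sqrt{\frac{\beta\bar\sigma^2}n}+2\sqrt{\frac{\bar\sigma^2}{n\beta b_0T}}+\sqrt{N_0}.
\]
The last three terms sum to at most $3\sqrt N$ by the Cauchy--Schwarz inequality.
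\end{IEEEproof}

\begin{theorem}\label{main}
Assume A1--A7 and \eqref{S}, and let $c=\max\{1,L^{-2},\omega^{-2},L_F^2\omega^{-2}\}$.

(a) For all $T,b_0\ge1$, the output is $c\,\epsilon_n^T$-KKT, where $\epsilon_n^T=\kappa_s\big(10B_\gamma/(\eta T)+90N\big)$.

(b) If $\eta=\big(n^2/(\nu^2\bar\sigma^2T)\big)^{1/3}$ and $b_0\ge(nT)^{1/3}$, then, with an absolute implied constant,
\begin{equation}\label{rate}
\epsilon_n^T=\kappa_s\,\bigO\Big((L^2+B_\gamma)\Big(\frac{\nu\bar\sigma}{nT}\Big)^{2/3}
+\frac{\bar\sigma^{10/3}}{L^2\nu^{2/3}n^{5/3}T^{2/3}}+\frac{\nu B_g}{nT}\Big).
\end{equation}
Hence the output is $\epsilon$-KKT once $T\ge T_\epsilon$, where, suppressing $c$, $L$, $B_\gamma$, and $B_g$,
\begin{equation}\label{sfo}
T_\epsilon=\bigO\Big(\frac{\kappa_s^{3/2}\nu\bar\sigma}{n\epsilon^{3/2}}
+\frac{\kappa_s^{3/2}\bar\sigma^5}{\nu n^{5/2}\epsilon^{3/2}}+\frac{\kappa_s\nu}{n\epsilon}\Big).
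\end{equation}
If also $b_0\ge1/(\beta^2T)$, the middle terms of \eqref{rate} and \eqref{sfo} can be deleted.
\end{theorem}
\begin{IEEEproof}
(a) Let $u^t=x^t+\delta^t$. The function $F+\frac L2\norm{\cdot-\bar u^t}^2$ is convex and dominates $F$. Since $x^{t+1}=Wu^t$ and $W$ is doubly stochastic, Jensen's inequality gives
\[
\sum_iF(x_i^{t+1})\le\sum_iF(u_i^t)+\tfrac L2\norm{u_\perp^t}^2 .
\]
Average Lemma~\ref{step} over $i$ and $t$, telescope with this inequality and A4, and take expectations:
\begin{equation}\label{sum}
\frac{\tn v^2}{4\kappa_s}+\frac{7\tn\delta^2}{8\eta^2}\le\frac{2B_\gamma}{\eta T}+\frac L\eta\tn{u_\perp}^2+\tn e^2 .
\end{equation}
By \eqref{cons}, $\tn{u_\perp}\le(1+2\lambda\nu)\tn\delta$, and by \eqref{S},
\begin{equation}\label{small}
(1+2\lambda\nu)^2L\eta\le(1+8\lambda\nu^2)L\eta\le\tfrac18+\tfrac1{15}<\tfrac15 .
\end{equation}
By Lemma~\ref{err}, $\tn e^2\le\frac2{9\eta^2}\tn\delta^2+18N$. Since $\frac78-\frac15-\frac29>\frac13$, inequality \eqref{sum} yields
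\[
\frac{\tn v^2}{4\kappa_s}+\frac{\tn\delta^2}{3\eta^2}\le\frac{2B_\gamma}{\eta T}+18N=\frac{\epsilon_n^T}{5\kappa_s}.
\]
We also have $L\tn{\hat x-x}\le\frac12\tn v$ by \eqref{defs}, and $L\tn{x_\perp}\le\frac1{60\eta}\tn\delta$ by \eqref{cons} and \eqref{S}. As $\kappa_s\ge1$, it follows that
\[
\tn v^2+L^2\tn{\hat x-x}^2+L^2\tn{x_\perp}^2\le\epsilon_n^T .
\]
By Lemma~\ref{kkt}, the four quantities \eqref{crit} for $(x^\tau,\hat x^\tau)$ are at most $\tn{x_\perp}^2$, $\tn{\hat x-x}^2$, $\max\{1,L_F/\omega\}^2\tn v^2$, and $\omega^{-2}\tn v^2$, respectively. Each is at most $c\,\epsilon_n^T$.

(b) Substituting $\eta$, $\beta$, and $b_0$ gives
\[
\frac1{\eta T}=\Big(\frac{\nu\bar\sigma}{nT}\Big)^{2/3},\qquad
\frac{\beta\bar\sigma^2}n=576L^2\Big(\frac{\nu\bar\sigma}{nT}\Big)^{2/3},\qquad
\frac{\bar\sigma^2}{n\beta b_0T}\le\frac{\bar\sigma^{10/3}}{576L^2\nu^{2/3}n^{5/3}T^{2/3}} .
\]
The term $\nu\bar\sigma^2/(b_0T)$ of $N_0$ is $\nu n\beta$ times the third quantity. Since $\nu=1+\lambda^2\nu\le1+2\lambda\nu$, \eqref{small} gives $\nu n\beta\le576(\nu^2L\eta)^2<24$. This proves \eqref{rate}, and solving for $T$ term by term gives \eqref{sfo}. If $b_0\ge1/(\beta^2T)$, the third quantity is at most the second.
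\end{IEEEproof}

We now check that Theorem~\ref{main} contains both theorems of \cite{src}.
\begin{itemize}
\item \textbf{Oracle count.} Each agent makes $2T+b_0$ calls, and both lower bounds on $b_0$ grow like $T^{1/3}$. For the step size in (b), condition \eqref{S} says that
\[
T\ge T_0:=\frac{n^2L^3}{\nu^2\bar\sigma^2}\max\big\{8(1+\gamma),\ 120\lambda\nu^2,\ 24\nu/\sqrt n\big\}^3 .
\]
This threshold does not depend on $\epsilon$, and the hypotheses of \cite{src} impose one at least as large.

\item \textbf{D-SMPL.} Here $\kappa_s=1$. The hypotheses of \cite[Thm.~1]{src} are the same $\beta$ and $\eta$, the batch size $b_0=(nT)^{1/3}$, and
\[
\eta<\tfrac1{8L}\min\Big\{\tfrac1{1+\gamma},\ \tfrac{\sqrt2}{13\sqrt3\,\nu^2},\ \tfrac{\sqrt n}{3\nu}\Big\}.
\]
They imply \eqref{S}, because $52\sqrt6>120$. That theorem quotes the first term of the bound reached in its proof,
\[
\bigO\Big(\frac{\nu\bar\sigma}{n\epsilon^{3/2}}+\frac{\bar\sigma^6}{n^{5/2}\epsilon^{3/2}}+\frac{\lambda^2n\nu^3}{\bar\sigma\sqrt\epsilon}\Big).
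\]
The middle term of \eqref{sfo} is at most the first of these when $\bar\sigma\le1$, and at most the second when $\bar\sigma\ge1$. The last term of \eqref{sfo} is of lower order in $1/\epsilon$ and also appears in the unabridged bound in the supplement of \cite{src}. The term in $\lambda^2n\nu^3$ is not needed. With the smallest $b_0$ meeting both bounds in (b), the whole oracle count is $\bigO(\nu\bar\sigma/(n\epsilon^{3/2}))$ as $\epsilon\to0$.

\item \textbf{D-SCAMPL.} The hypotheses of \cite[Thm.~2]{src} are the same $\beta$, together with
\[
\mu\ge L\max\{\nu^2,16\gamma\},\qquad
\eta=\tfrac\alpha\mu\le\tfrac1{8L}\min\Big\{\tfrac12,\ \tfrac{\sqrt2}{13\sqrt3\,\lambda\nu^2},\ \tfrac{\sqrt n}{3\nu}\Big\}.
\]
They give $L_s\ge L$, $L\eta\le\frac1{16}$, and $\gamma L\eta\le\frac1{16}$, and the rest of \eqref{S} follows as before. The three terms of \eqref{sfo} appear in the unabridged bound for that theorem with the larger factors $\kappa_s^3$, $\kappa_s^3$, and $\kappa_s^2$.
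\end{itemize}

\section{Conclusion}\label{sec:con}
Each agent in D-SMPL or D-SCAMPL takes a centralized step on the penalized objective with an inexact gradient. The decrease in that step already bounds the stationarity residual. The losses due to mixing and to the gradient error amount to a fraction of the decrease, plus the term $N$ due to noise and initialization. One telescoping sum then gives the $\bigO(\epsilon^{-3/2})$ complexity of both methods.

\appendices
\section{Proof of Lemma~\ref{kkt}}\label{app:kkt}
\begin{IEEEproof}
Write $v=\nabla f(x)+w+\gamma s$ with $w\in\partial h(x)$ and $s\in\partial P(x)$. If $x\in\X$, then $s$ is a nonnegative combination of the gradients $\nabla g_k(x)$ with $g_k(x)=0$, so $K(x)\le\norm v$.

Let $x\notin\X$, and let $p$ be its projection onto $\X$. Then $\max_kg_k(p)=0$. Take $\breve x$ from A1, and put $a=P(x)>0$ and $b=-\max_kg_k(\breve x)>0$. By convexity, $(bx+a\breve x)/(a+b)\in\X$, so the projection inequality gives
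\[
\ip{x-p}{b(x-p)+a(\breve x-p)}\le0 .
\]
Hence $b\norm{x-p}\le a\norm{\breve x-p}\le ab/\varrho$, and
\[
\varrho\norm{x-p}\le a=P(x)-P(p)\le\ip s{x-p}.
\]
Thus $\norm s\ge\varrho$. By A6, $\norm{\nabla f(x)+w}\le L_F$, so $\norm v\ge\gamma\varrho-L_F=\omega$. Choosing all multipliers equal to zero, which respects complementary slackness at the infeasible point $x$, gives $K(x)\le L_F\le(L_F/\omega)\norm v$.
\end{IEEEproof}

\section{Square-Integrability of the Iterates}\label{app:int}
The objective in \eqref{sub} is $\mu$-strongly convex. By A6, it has a subgradient at $x_i^t$ of norm at most $\norm{e_i^t}+L_F+\gamma\max_k\norm{\nabla g_k(x_i^t)}$, and this number bounds $\mu\norm{\check x_i^t-x_i^t}$. Since $\nabla f$ and the $\nabla g_k$ are Lipschitz, $\norm{\delta^t}$ is at most a constant times $1+\norm{x^t}+\norm{y^t}$. Together with A2, A3, and \eqref{xup}--\eqref{yup}, this shows by induction on $t$ that $x^t$, $z^t$, $y^t$, and $\delta^t$ have finite second moments.

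\begin{thebibliography}{99}
\bibitem{src} S.~D. Sharma, B.~M. Idrees, L.~Arora, and K.~Rajawat, ``Decentralized stochastic constrained optimization via prox-linearization,'' arXiv:2601.20345, first version, Jan. 2026.
\bibitem{rev} S.~D. Sharma, B.~M. Idrees, L.~Arora, and K.~Rajawat, revised version of \cite{src}, arXiv:2601.20345.
\bibitem{hsgd} R.~Xin, U.~A. Khan, and S.~Kar, ``A hybrid variance-reduced method for decentralized stochastic non-convex optimization,'' in \emph{Proc. ICML}, 2021, arXiv:2102.06752.
\bibitem{deepstorm} G.~Mancino-Ball, S.~Miao, Y.~Xu, and J.~Chen, ``Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization,'' in \emph{Proc. AAAI}, 2023, arXiv:2211.11954.
\bibitem{mssca} B.~M. Idrees, S.~D. Sharma, and K.~Rajawat, ``Analysis of decentralized stochastic successive convex approximation for composite non-convex problems,'' arXiv:2405.07100, 2024.
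\bibitem{mang} O.~L. Mangasarian, ``Error bounds for nondifferentiable convex inequalities under a strong Slater constraint qualification,'' \emph{Math. Program.}, vol.~83, 1998.
\bibitem{dp} D.~Drusvyatskiy and C.~Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, vol.~178, 2019, arXiv:1605.00125.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, no.~1, 2019.
\bibitem{cgs} S.~Chen, A.~Garcia, and S.~Shahrampour, ``On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks,'' arXiv:2004.13233, 2020.
\bibitem{xu} J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE CDC}, 2015.
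\bibitem{nos} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017, arXiv:1607.03218.
\bibitem{storm} A.~Cutkosky and F.~Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{rob} S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, no.~2, 1975.
\end{thebibliography}
\end{document}
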